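\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathsf{M}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\sdp}{\mathsf{SDP}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\glob}{\mathrm{glob}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{On the Gaussian Limit of Modularity Clustering\\ at Polynomial Threshold Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sub-exponential approach to modularity clustering via small-set expansion extracts communities from graphs with many large eigenvalues. We determine how much community structure $n^\beta$ such eigenvalues force as $\beta\to0$. For every correlation $\rho\in(0,1)$ and every fixed accuracy, we construct bounded-degree graphs with $n^\beta$ eigenvalues above $\rho$, up to that accuracy, for some small constant $\beta>0$. Their expansion profile, their partitions into boundedly many parts and their modularity are no better than those of Gaussian space with correlation $\rho$. A rounding algorithm matches the modularity bound. As a consequence we identify the additive integrality gap of the semidefinite relaxation of modularity, with or without triangle inequalities, as a Gaussian isoperimetric constant between $0.335$ and $0.421$. The gap persists for solutions with polynomially small global correlation.
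\end{abstract}

\begin{keyword}
Small-set expansion \sep modularity clustering \sep threshold rank \sep noise stability
\end{keyword}
\end{frontmatter}

\section{Introduction and Definitions}

Graphs are undirected, unweighted and simple unless stated otherwise. We write $G=(V,E)$ and $n=|V|$. We first collect the notions that we need from community detection~\cite{NG}, graph expansion~\cite{ABS} and Gaussian analysis~\cite{MOO}.

\medskip\noindent{\bf (a)}
If $G$ is regular, $\widehat A(G)$ is the matrix of its random walk, and $\rank_\tau(G)$ counts the eigenvalues of $\widehat A(G)$ of absolute value above $\tau$.

\medskip\noindent{\bf (b)}
Let $e(S,T)$ be the probability that a random, randomly oriented edge goes from $S$ to $T$. A non-empty set $S$ has {\em measure} $\mu(S)=e(S,V)$, {\em density} $\D(S)=e(S,S)/\mu(S)$ and {\em expansion} $\Phi(S)=1-\D(S)$.

\medskip\noindent{\bf (c)}
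A partition $\mathbf S$ of $V$ into {\em communities} has {\em modularity}
\[
\M(\mathbf S)=\sum_{S\in\mathbf S}\big(e(S,S)-\mu(S)^2\big).
\]
Its maximum is $\opt(G)$.

\medskip\noindent{\bf (d)}
A {\em vector solution} is a positive semidefinite $V\times V$ matrix $\sigma$ with unit diagonal and non-negative entries. Its {\em local correlation} $\loc(\sigma)$ is the mean of $\sigma(u,w)$ over edges. Its {\em global correlation} $\glob(\sigma)$ is the mean over independent $u,w\sim\mu$. The standard relaxation is
\[
\sdp(G)=\max_\sigma\big(\loc(\sigma)-\glob(\sigma)\big)\ \ge\ \opt(G).
\]
The {\em triangle inequalities} are $\sigma(u,w)\ge\sigma(u,v)+\sigma(v,w)-1$.

\medskip\noindent{\bf (e)}
Let $\xi,\xi'$ be standard Gaussian vectors with correlation $\rho$, and put $e_\rho(A,B)=\Pr[\xi\in A,\ \xi'\in B]$. Let $\Gamma_\rho(\mu)=e_\rho(A,A)$ for a half-space $A$ of Gaussian measure $\mu$. A {\em Gaussian partition} is a finite measurable partition $A_1,A_2,\dots$ of some $\R^r$. Define the {\em Gaussian modularity} $\Lambda$ and the constant $\alpha^\star$ by
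\[
\Lambda(\rho)=\sup_{A_1,A_2,\dots}\ \sum_i\big(e_\rho(A_i,A_i)-\Pr[\xi\in A_i]^2\big),
\qquad
\alpha^\star=\sup_{0\le\rho\le1}\big(\rho-\Lambda(\rho)\big).
\]

\medskip
DasGupta and Desai~\cite{DD} distinguish modularity near $1$ from modularity near $0$ in sub-exponential time by a dichotomy of Arora, Barak and Steurer~\cite{ABS}. If the threshold rank is below $n^{1/10}$, they enumerate the top eigenspace. Otherwise they repeatedly extract small sets of low expansion. The enumeration is exponential in the rank. So it is natural to ask what a rank of $n^\beta$ guarantees for small $\beta$.

It was shown in~\cite{ABS} that $\rank_{1-\eps}(G)\ge n^\beta$ gives a set of $o(n)$ nodes with expansion $O(\sqrt{\eps/\beta})$. In the other direction, the short code of Barak et al.~\cite{BGH} is a small-set expander with $\exp((\log n)^{\Omega(1)})$ eigenvalues above $1-\eps$; see also~\cite{GVZ}. To our knowledge this is the best published bound. Conditioning in a semidefinite hierarchy~\cite{BRS} leads to the related question of what can be rounded from vectors of polynomially small global correlation. Ebrahimnejad and Oveis Gharan~\cite{EO} recently showed that such vectors need not contain large well-separated sets.

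Rounding the relaxation in (d) approximates modularity within additive error $0.4672$~\cite{DLT} and $0.42084$~\cite{KMM}. The best published error is $0.3790$, obtained by Garc\'ia-Soriano and Miyauchi~\cite{GM} with Frieze--Jerrum rounding.

We rely on the following theorem. Here $U_\rho$ is the Gaussian noise operator, which multiplies Hermite polynomials of degree $j$ by $\rho^j$.

\begin{theorem}[Borell~\cite{Bor}; see~\cite{MOO}]\label{borell}
If $0\le\rho\le1$ and $g:\R^r\to[0,1]$ is measurable, then $\langle g,U_\rho g\rangle\le\Gamma_\rho(\E g)$.
\end{theorem}

\section{Our Results}

\begin{theorem}\label{main}
For all $\rho\in(0,1)$, $\gamma>0$ and $q\ge2$, there are constants $\beta>0$ and $d$ and infinitely many $d$-regular graphs $G$ with the following properties.
\begin{itemize}
\item[\rm(a)] At least $n^\beta$ eigenvalues of $\widehat A(G)$ exceed $\rho-\gamma$. Moreover, $G$ has a vector solution that satisfies the triangle inequalities and has $\loc\ge\rho-\gamma$ and $\glob\le n^{-\beta}$.
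\item[\rm(b)] Every non-empty $S\subseteq V$ has $\D(S)\le\Gamma_\rho(\mu(S))/\mu(S)+\gamma$.
\item[\rm(c)] For every partition of $V$ into at most $q$ communities $S_i$, there is a Gaussian partition with $|e(S_i,S_j)-e_\rho(A_i,A_j)|\le\gamma$ for all $i,j$.
\item[\rm(d)] $|\opt(G)-\Lambda(\rho)|\le\gamma$.
\end{itemize}
\end{theorem}

The next theorem shows that graphs with such a vector solution cannot have smaller modularity.

\begin{theorem}\label{round}
For every fixed $\gamma>0$, a randomized polynomial-time algorithm turns any vector solution $\sigma$ of any graph into a partition of expected modularity at least
\[
\Lambda(\loc(\sigma))-\glob(\sigma)-\gamma .
\]
Hence modularity can be approximated within additive error $\alpha^\star+\gamma$. Furthermore
\[
\sup_G\big(\sdp(G)-\opt(G)\big)=\alpha^\star,
\qquad 0.335\le\alpha^\star<0.42084 .
\]
The supremum is unchanged if we impose the triangle inequalities.
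\end{theorem}

\begin{remark}[\bf what the theorems say about the sub-exponential method]\rm
Since $\Gamma_\rho(\mu)/\mu\to0$ as $\mu\to0$, all sufficiently small sets in Theorem~\ref{main} have expansion at least $1-2\gamma$. So the threshold $n^{1/10}$ in~\cite{DD} cannot be lowered to $n^{o(1)}$: on these graphs there would be no set to extract. Parts (b)--(d) show that sets of every other size also fail to improve on Gaussian space.

Theorem~\ref{round} shows that no analysis against $\sdp(G)$ can lower the error $0.3790$ by more than $0.044$. These are limits on methods, and we do not prove a lower bound on running time. Our exponent $\beta$ is also very small, whereas~\cite{ABS} only requires $\beta=O(1-\rho)$.
\end{remark}

The main work is a fourth-moment inequality for light codewords. We identify vectors of $\F_2^N$ with their supports, write $|v|$ for the weight, and put $\chi_v(x)=(-1)^{v\cdot x}$. Call a linear code $\cC\subseteq\F_2^N$ {\em $(h,M)$-sparse} if every subspace of dimension $j\le M$ has support of size at least $jh$. This is a condition on the generalized Hamming weights~\cite{Wei}.

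\begin{theorem}\label{code}
For every integer $R\ge1$ there are $M(R)$ and $K(R)\ge2$ such that the following holds. If $\cC$ is $(h,M(R))$-sparse and $f$ is a real linear combination of the $\chi_v$ with $v\in\cC$ and $|v|\le Rh$, then $\|f\|_4\le K(R)\|f\|_2$.
\end{theorem}

The usual hypercontractive inequality gives a constant exponential in $Rh$. We will have $h=\Omega(N)$, so it is essential that $K(R)$ does not depend on $h$.

\subsection*{Proof of Theorem~\ref{code}}

Put $k=Rh$. The letter $C$ denotes constants that depend only on $R$, and on $\tau$ in Lemma~\ref{key}. They may change from line to line. None depends on $M$, which we choose last.

A {\em triangle} is a triple $(a,b,c)$ of codewords with $a+b+c=0$. Let $f_1,f_2,f_3\ge0$ be functions of unit $\ell_2$-norm on the codewords of weight at most $k$. Give each triangle the {\em mass} $\omega(a,b,c)=f_1(a)f_2(b)f_3(c)$. We will prove the following inequality, of the type introduced by Haagerup~\cite{Haa}:
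\begin{equation}\label{tri}
\text{the total mass $\omega_0$ of all triangles is at most $C$.}
\end{equation}
Applied with $2R$ in place of $R$, this gives $\|\widehat f*\widehat f\|_{\ell_2}\le C\|\widehat f\|_{\ell_2}^2$ by duality, which is the theorem.

Call a set of triangles {\em split} if its members can be given labels $(X,Y,Z)$ such that two members have
\begin{itemize}
\item the same $a$ if and only if they have the same $(Y,Z)$,
\item the same $b$ if and only if they have the same $(X,Z)$,
\item the same $c$ if and only if they have the same $(X,Y)$.
\end{itemize}
Subsets of split sets are split. We will see that a split set has mass at most $1$. The plan is to show that if split sets capture a fraction $p$ of the mass, then they capture a fraction $\sqrt p/C$. This forces $p\ge1/C$.

Sparsity is used only through the following lemma.

\begin{lemma}\label{list}
If $|I|\le uh$ and $M>2u$, then at most $4^u$ codewords have at most $h/2$ coordinates outside $I$.
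\end{lemma}

\begin{proof}
Any $j\le M$ independent such words satisfy $jh\le uh+jh/2$. So these words span a space of dimension at most $2u$.
\end{proof}

\begin{lemma}\label{walk}
Let $0\in W\subseteq\cC$. Consider all walks $u_0,\dots,u_p$, of any length, on codewords of weight at most $k$, with $u_i+u_{i+1}\in W$. Then $u_0+u_p$ takes at most $(2|W|)^C$ values.
\end{lemma}

\begin{proof}
View the words as points of $\R^N$. Let $\mathrm{rad}$ be the squared radius of the smallest ball containing a walk, so $\mathrm{rad}\le k$. Let $W_l$ be the set of values $u_0+u_p$ over walks with $\mathrm{rad}\le lh/16$. Then $W_0=\{0\}$, and we must bound $|W_{16R}|$.

Take a walk with $lh/16<\mathrm{rad}\le(l+1)h/16$, and let $o$ be the center of its ball. Take its shortest prefix whose squared radius $\mathrm{rad}'$ exceeds $lh/16$. Every $u_i$ in this prefix has $u_0+u_i\in W_l+W$.

The center $o'$ of the prefix is the mean of a random point $U$ of the prefix that lies on its bounding sphere. Hence
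\[
\mathrm{rad}\ge\E\|U-o\|^2=\mathrm{rad}'+\|o-o'\|^2,
\]
so $\|o-o'\|^2\le h/16$. By Maurey's sampling argument, an average of $16R$ independent copies of $U$ has expected squared distance at most $h/16+k/(16R)=h/8$ from $o$. Fix such an average $\bar U$ with $\|\bar U-o\|^2\le h/8$. Obtain $\bar U'$ in the same way from the reversed walk. Then $\|\bar U-\bar U'\|^2\le h/2$.

Let $I$ be the union of the $16R$ words $u_0+u_i$ used in $\bar U$ and the $16R$ words $u_p+u_i$ used in $\bar U'$. Then $|I|\le64R^2h$. Outside $I$ we have $\bar U=u_0$ and $\bar U'=u_p$. So $u_0+u_p$ has at most $h/2$ coordinates outside $I$. Lemma~\ref{list} gives
\[
|W_{l+1}|\le|W_l|+4^{64R^2}\big(|W_l|\,|W|\big)^{32R}.
\]
Iterate this $16R$ times.
\end{proof}

Say that a random tuple is {\em $D$-dominated}, where $D\ge2$, if there is a product probability measure $\pi$ with $\Pr[S]^4\le D\,\pi(S)$ for every set $S$ of values. This property passes to sub-tuples. Conditioning on an event of probability $p$ replaces $D$ by $D/p^4$.

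\begin{lemma}\label{pop}
Let $(y,z)$ be a $D$-dominated pair of codewords of weight at most $k$. Then there are a set $W\subseteq\cC$ with $|W|\le D^C$ and a function $z_0$ such that $\Pr[z+z_0(y+z)\in W]\ge1/C$.
\end{lemma}

\begin{proof}
Put $\nu=1/(10R)$, $K_0=4^{4004R^2}$ and $m=2K_0+2$. Sample $a=y+z$. Given $a$, sample independent copies $z_1,\dots,z_m$ of $z$, and put $y_j=a+z_j$. We claim that
\begin{equation}\label{claim}
\begin{gathered}
\text{if $\Pr[E_0]\ge\tfrac12$, then there are $j<j'$ and $w$ with}\\
\Pr[E_0\text{ and }z_j+z_{j'}=w]\ge D^{-C}.
\end{gathered}
\end{equation}
Assume this, and let $W$ consist of all $w$ with $\Pr[z_1+z_2=w]\ge D^{-C}$. The event that no $z_j+z_{j'}$ lies in $W$ must then have probability below $1/2$. So $\Pr[z_1+z_2\in W]\ge1/m^2$. Choosing the best value $z_0(a)$ of $z_2$ for each $a$ proves the lemma.

\smallskip\noindent{\em Passing to a concentrated event.}
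To prove~\eqref{claim}, we shrink an enclosing ball, much as in data-dependent hashing~\cite{AR}. Put $\mathbf z=(z_1,\dots,z_m)\in\R^{mN}$ and $o_0=0$. Suppose that $\|\mathbf z-o_l\|^2\le mk-l\nu^2k$ on an event $E_l$, and put $\zeta_l=\Pr[E_l]^4/(10^{12}D)$. If some unit vector $e$ has
\[
\Pr\big[\langle\mathbf z-o_l,e\rangle\ge\nu\sqrt k\ \big|\ E_l\big]>\zeta_l,
\]
let $E_{l+1}$ be this sub-event of $E_l$, and put $o_{l+1}=o_l+\nu\sqrt k\,e$. The distance bound then holds for $l+1$.

The process stops within $m/\nu^2$ steps, at an event $E$ with $\Pr[E]\ge D^{-C}$. Write $\zeta$ and $(o^1,\dots,o^m)$ for the final threshold and center, and $\Pr'$ for probability given $E$. For every $j$ and every $e\in\R^N$ with $\|e\|^2\le k$,
\begin{equation}\label{conc}
\Pr{}'\big[\,|\langle z_j-o^j,e\rangle|>\nu k\,\big]\le2\zeta .
\end{equation}

\smallskip\noindent{\em Using domination.}
Let $F=\{i:\Pr'[a_i=1]\le\nu/200\}$. Since $|a|\le2k$, the complement $\bar F$ has at most $4000R^2h$ elements. Fix $j$. Let $S$ be the set of pairs $(y,z)$ of words of weight at most $k$ with $|\langle z-o^j,y\cap F\rangle|>\nu k$.

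Let $\pi=\pi_1\times\pi_2$ be the dominating measure. The values $z$ with $\pi_2(z)>100\Pr'[z_j=z]$ have total $\Pr'$-probability at most $0.01$. By~\eqref{conc}, the pairs of $S$ with any other $z$ have $\pi$-measure at most $200\zeta$. Therefore
\begin{equation}\label{diag}
\Pr{}'[(y_j,z_j)\in S]\le0.01+\frac{(200D\zeta)^{1/4}}{\Pr[E]}\le0.02 .
\end{equation}

\smallskip\noindent{\em Finding a collision.}
Take two independent samples from $\Pr'$, and mark the second with primes. Let $v_j=z_j+z_j'\in\cC$. At each coordinate consider the real product $(z_j-z_j')(y_j-y_j')$. It equals the coordinate of $v_j$ outside $a\cup a'$. It vanishes on coordinates in exactly one of $a,a'$, and it is at least $-1$ on $a\cap a'$. Hence
\[
\big|v_j\setminus(a\cup a'\cup\bar F)\big|
\le\big\langle(z_j-o^j)-(z_j'-o^j),\ (y_j\cap F)-(y_j'\cap F)\big\rangle+|a\cap a'\cap F| .
\]
Expand the inner product into four terms. Two are controlled by~\eqref{diag}, and the other two by~\eqref{conc} and independence. Also $\E|a\cap a'\cap F|\le\nu k/100$. So with probability at least $0.9$ the right side is at most $5\nu k=h/2$.

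With probability at least $0.8$ this holds for at least $m/2>K_0$ indices $j$. The set $a\cup a'\cup\bar F$ does not depend on $j$ and has at most $4004R^2h$ elements. By Lemma~\ref{list}, two of the $v_j$ then coincide, which means that $z_j+z_{j'}=z_j'+z_{j'}'$.

Thus, for some fixed pair $j<j'$, the sum $z_j+z_{j'}$ has collision probability at least $1/m^2$ under $\Pr'$. It therefore takes some value with $\Pr'$-probability at least $1/m^2$. This proves~\eqref{claim}.
\end{proof}

\begin{lemma}\label{key}
Let $\tau>0$, and let $(x,y,z)$ be a $D$-dominated triple of codewords of weight at most $k$. Then some split set contains the triangle $(a,b,c)=(y+z,\,x+z,\,x+y)$ with probability at least $D^{-\tau}/C$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{pop} to the three pairs in turn, conditioning each time on its conclusion. Taking sumsets, we obtain an event $E$ with $\Pr[E]\ge1/C$ and a set $W\ni0$ with $|W|\le D^C$ and the following property. Two triples of $E$ with the same $a$ satisfy $y+y'=z+z'\in W$, and similarly for $b$ and $c$.

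Join two codewords of weight at most $k$ when their sum lies in $W$. Choose a representative of each component, and let $\bar u$ be the representative of the component of $u$. On $E$, the word $a$ determines $(\bar y,\bar z)$, the word $b$ determines $(\bar x,\bar z)$, and $c$ determines $(\bar x,\bar y)$. The words
\[
a^*=a+\bar y+\bar z,\qquad b^*=b+\bar x+\bar z,\qquad c^*=c+\bar x+\bar y
\]
form a triangle. By Lemma~\ref{walk}, they lie in a fixed set $\cL$ of at most $D^C$ codewords of weight at most $4k$.

\smallskip\noindent{\em Fingerprints.}
We use an adaptive form of min-wise hashing~\cite{Bro}. Let $B\ge2$ be a constant, and put $p=\lfloor\log_B|\cL|\rfloor$. For a sequence $\mathbf s$ of coordinates, let $\cL(\mathbf s)$ consist of the words of $\cL$ that contain all of them. Let $I(\mathbf s)$ be the set of coordinates lying in more than a $1/B$ fraction of $\cL(\mathbf s)$. Then $|I(\mathbf s)|\le4kB$.

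Choose $p$ independent random orders of the coordinates and a uniform $l\in\{0,\dots,p\}$. For $v\in\cL$, start with the empty sequence $\mathbf s_0$. Form $\mathbf s_{i+1}$ by appending the first element of $v\setminus I(\mathbf s_i)$ in the $(i+1)$st order, and stop if there is no such element. Put $\varphi(v)=\mathbf s_l$ if this is defined.

Each step keeps $v$ in $\cL(\mathbf s_i)$ and shrinks that set by a factor of at least $B$. So $v\subseteq I(\mathbf s_p)$ whenever $\mathbf s_p$ is defined.

Say that $\varphi$ {\em links} $v$ and $v'$ if $\varphi(v)$ and $\varphi(v')$ are defined and equal, and $|(v\cap v')\setminus I(\varphi(v))|\le h/4$. Suppose the two sequences agree up to step $i$, and more than $h/4$ common coordinates lie outside $I(\mathbf s_i)$. Then they agree at the next step with probability at least $(h/4)/(8k)=1/(32R)$. Consequently any two words of $\cL$ are linked with probability at least
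\[
\frac{(32R)^{-p}}{p+1}\ \ge\ (64R)^{-p}\ \ge\ D^{-\tau/3},
\]
provided that $B$ is large enough in terms of $R$ and $\tau$.

\smallskip\noindent{\em Labels.}
Take independent fingerprints $\varphi_X,\varphi_Y,\varphi_Z$. Keep a triple of $E$ if $\varphi_X$ links $b^*,c^*$, $\varphi_Y$ links $a^*,c^*$, and $\varphi_Z$ links $a^*,b^*$. For some choice of fingerprints, the kept triples have probability at least $D^{-\tau}/C$. Label them by
\[
X=(\bar x,\varphi_X(b^*)),\qquad Y=(\bar y,\varphi_Y(c^*)),\qquad Z=(\bar z,\varphi_Z(a^*)).
\]
On the kept triples, $a$ determines $(Y,Z)$, and similarly for $b$ and $c$.

Conversely, $a^*$ is the union of $a^*\cap b^*$ and $a^*\cap c^*$. So it has at most $h/2$ coordinates outside $I(\varphi_Y(c^*))\cup I(\varphi_Z(a^*))$. By Lemma~\ref{list}, the labels $(Y,Z)$ leave at most $4^{8RB}$ possibilities for $a$. Keep one of these at random for each $(Y,Z)$, and do the same independently for $b$ and $c$. This loses a constant factor in expectation and leaves a split set.
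\end{proof}

From now on we consider only triangles of positive mass.

\begin{lemma}\label{box}
Let $E$ be split, and identify its triangles with their labels.
\begin{itemize}
\item[\rm(i)] There is a product probability measure $\pi$ on label triples with $\omega(S)^4\le\pi(S)$ for all $S\subseteq E$. In particular, $\omega(E)\le1$.
\item[\rm(ii)] There are codewords $x(X),y(Y),z(Z)$ of weight at most $2k$ such that $(a,b,c)=(y+z,x+z,x+y)$ on a subset of $E$ of mass at least $(\omega(E)/2)^{17}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Write $F_1(Y,Z)=f_1(a)^2$, $F_2(X,Z)=f_2(b)^2$ and $F_3(X,Y)=f_3(c)^2$, with value $0$ on pairs that do not occur. Each $F_i$ sums to at most $1$. Put
\[
\pi_Z=\sum_YF_1,\qquad \pi_X=\sum_ZF_2,\qquad \pi_Y=\sum_XF_3,\qquad \pi=\pi_X\pi_Y\pi_Z .
\]
On $E$ we have
\[
\omega^4=\frac{F_1F_2}{\pi_Z}\cdot\frac{F_2F_3}{\pi_X}\cdot\frac{F_3F_1}{\pi_Y}\cdot\pi .
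\]
Each of the first three factors sums to at most $1$ over all label triples. Apply H\"older's inequality, and then enlarge $\pi_X,\pi_Y,\pi_Z$ to probability measures.

(ii) Put $w=\omega(E)/2$. The set $E^+$ of triangles with $\omega\ge w\pi$ has mass at least $w$, so $\pi(E^+)\ge w^4$. Choose $X,X_0,Y,Z,Z_0$ independently from the factors of $\pi$. By Cauchy--Schwarz, all four triples in $\{X,X_0\}\times\{Y\}\times\{Z,Z_0\}$ lie in $E^+$ with probability at least $w^{16}$.

Fix $X_0,Z_0$ for which this remains true. The triples $(X,Y,Z)$ concerned have mass at least $w^{17}$. Define
\[
x=b(X,Z_0),\qquad y=a(Y,Z_0),\qquad z=b(X_0,Z)+b(X_0,Z_0).
\]
The triangle $(X,Y,Z_0)$ gives $c(X,Y)=x+y$. The triangles $(X_0,Y,Z)$ and $(X_0,Y,Z_0)$ share their third word, which gives $a(Y,Z)=y+z$. Then $b(X,Z)=x+z$ follows.
\end{proof}

\begin{proof}[Proof of~\eqref{tri}]
We may assume $\omega_0\ge1$. Let $s(E)\le1$ be the largest mass of a split subset of $E$. Choose a non-empty $E$ minimizing $s(E)/\omega(E)^2$, and put $p=s(E)/\omega(E)$. Comparison with the set of all triangles gives $p/\omega(E)\le\omega_0^{-2}$. Hence $p\le\omega(E)\le1/p$ and $\omega_0\le1/p$. It remains to bound $p$ from below.

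By minimality, every subset of $E$ of mass at least $\omega(E)/2$ contains a split set of mass at least $p\,\omega(E)/4\ge p^2/4$. It therefore contains a set as in Lemma~\ref{box}(ii) of mass at least $(p/3)^{34}$. Remove such sets greedily. We obtain $r\le(3/p)^{35}$ disjoint sets that cover at least half the mass of $E$.

Choose a triangle from their union with probability proportional to its mass, and let $(x,y,z)$ be its triple of codewords. For the $i$th set, push the measure of Lemma~\ref{box}(i) forward to a product measure $\pi^i$ on triples of codewords. Let $\pi$ be the product of the averaged marginals, so that $\pi^i\le r^3\pi$. Then
\[
\Pr[(x,y,z)\in S]\le\frac2p\cdot r\cdot\big(r^3\pi(S)\big)^{1/4}.
\]
So the triple is $(3/p)^{250}$-dominated.

Apply Lemma~\ref{key} with $2R$ in place of $R$ and with $\tau=1/500$. It gives a split subset of $E$ carrying at least a fraction $\sqrt{p/3}/(2C)$ of its mass. Thus $p\ge\sqrt{p/3}/(2C)$, that is, $p\ge1/(12C^2)$. This proves~\eqref{tri} and Theorem~\ref{code}.
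\end{proof}

\subsection*{Sparse Codes with Many Light Words}

\begin{lemma}\label{exist}
For all $M\ge1$ and $h\ge2$, there is an $(h,M)$-sparse code of length $N=2^{M+6}h$ with at least $2^h$ words of weight at most $4h$.
\end{lemma}

\begin{proof}
Take the kernel of a random binary matrix with $r=(2M+9)h$ rows. For $j\le M$, the number of $j$-dimensional subspaces supported on at most $jh$ coordinates is at most
\[
\binom N{jh}2^{j^2h}\le2^{(2M+8)jh}.
\]
Each lies in the kernel with probability $2^{-jr}$. Since $\sum_{j\ge1}2^{-jh}<1$, some kernel is sparse.

There are $\binom N{2h}\ge2^{(2M+10)h}$ vectors of weight $2h$. At least $2^h$ of them lie in one coset of the kernel. Add one of these to all of them.
\end{proof}

\subsection*{Proof of Theorem~\ref{main}(a)--(c)}

We take a quotient of the hypercube by a code, as in~\cite{KN}, and then a symmetrized noisy power, as in~\cite{RST}. Since $U_\rho$ is continuous in operator norm for $\rho<1$, we may assume that $\rho$ is rational. Fix a small $\iota\in(0,1/10)$. All errors will be $O(\iota)$, with absolute implied constants.

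Choose the following constants in order.
\begin{itemize}
\item An even $m\ge4$ with $2(2/3)^{m/2-1}\le\iota$, and $\theta=\iota/m$.
\item $R_1$ with $e^{-R_1\theta/8}\le\iota$. Put $K_1=(2K(R_1))^{R_1}$, $\delta=\iota^2/K_1^4$ and $\eta=\iota\delta$.
\item $R_2$ with $e^{-R_2\theta/8}\le\eta$.
\item $M\ge\max\{M(R_1),M(R_2)\}$ with $2^{-M-6}\le\theta/4$.
\item A sufficiently large integer $t$.
\end{itemize}
Take $\cC$ from Lemma~\ref{exist}, with $h\to\infty$. Let $\cA$ be its set of words of weight at most $4h$.

The group $H=\F_2^N/\cC^\perp$ has characters $\chi_v$ for $v\in\cC$. Let $L$ be the walk on $H$ that picks $s=\lfloor\theta N/(4h)\rfloor$ coordinates independently and re-randomizes them. Its eigenvalue at $\chi_v$ is $(1-|v|/N)^s$. This is at least $1-\theta$ for $v\in\cA$, and at most $e^{-\theta|v|/(8h)}$ in general.

Let $T$ be the walk that stays put with probability $\rho$ and otherwise jumps to a uniform point of $H$. Let $\Sym$ randomly permute the entries of a tuple in $H^t$. Our weighted graph on $H^t$ is
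\[
P=\Sym\cdot(LTL)^{\otimes t}.
\]
The operators $\Sym$, $L^{\otimes t}$ and $T^{\otimes t}$ commute. So $P$ is a symmetric stochastic matrix. Its entries have a common denominator $\Delta=2^{O_{\rho,\iota,q}(h)}$.

\medskip\noindent{\bf Step I: passing to a simple graph of bounded degree.}
Write $J$ for the averaging operator on a finite set. Pair the $\Delta$ edge slots at the nodes of the multigraph $\Delta P$ to obtain an involution $\Xi$ of $H^t\times[\Delta]$.

Let $B$ be the walk matrix of a regular multigraph on $[\Delta]$ with $\|B-J\|\le\iota$ and with degree depending only on $\iota$. Such expanders exist on every number of nodes; see~\cite{HLW}. As in the zig-zag product~\cite{RVW}, the matrix $(I\otimes B)\Xi(I\otimes B)$ is within $2\iota$ in norm of
\[
(I\otimes J)\Xi(I\otimes J)=P\otimes J .
\]
It is the walk matrix of a multigraph of constant degree $r$, with multiplicities $m_{uw}$.

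Take a field $\F$ of characteristic $2$ and constant order greater than $\max\{r,4/\iota^2\}$, and order its non-zero elements. Replace each node $u$ by $\{u\}\times\F^2$. Join $(u,x,y)$ to $(w,\,x+z,\,y+z^3+j)$ for every $z\in\F$ and each of the first $m_{uw}$ non-zero elements $j$. This gives a simple regular graph $G$ of constant degree.

On a non-trivial character of $\F^2$, the walk acts as a contraction multiplied by an average of the form $\E_z(-1)^{\mathrm{Tr}(az+bz^3)}$ with $(a,b)\neq(0,0)$. By the Carlitz--Uchiyama bound~\cite{CU}, this average has absolute value at most $2/\sqrt{|\F|}\le\iota$. Therefore
\begin{equation}\label{close}
\|\widehat A(G)-P\otimes J\|\le3\iota .
\end{equation}
A random edge of $G$ projects to one stationary step of $P$. Also $2^h\le n\le2^{O_{\rho,\iota,q}(h)}$.

\medskip\noindent{\bf Step II: eigenvalues and the vector solution.}
For non-zero $v\in\cA$, the functions $\sum_j\chi_v(x_j)$ are orthogonal eigenfunctions of $P$, with eigenvalues at least $\rho(1-\theta)^2$. By~\eqref{close}, $G$ has at least $2^h-1=n^{\Omega(1)}$ eigenvalues above $\rho-O(\iota)$.

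For $x,y\in H$, put $\kappa_0(x,y)=\E_{v\in\cA}\,\chi_v(x+y)$ and $\kappa=\kappa_0^m\ge0$. Both are correlation matrices of $\pm1$-valued random variables. So both are positive semidefinite and satisfy the triangle inequalities. The mean of $\kappa_0^2$ over independent points is at most $2^{-h}$.

Call a tuple $\mathbf x\in H^t$ {\em good} if $|\kappa_0(x_i,x_j)|\le\iota/t$ for all $i\ne j$. All but an $o(1)$ fraction of tuples are good. The Gram matrix of a good tuple has norm at most $1+\iota$, so $\sum_i\kappa_0(x_i,y)^2\le1+\iota$ for every $y$. All terms of this sum except the largest are at most $2/3$. By the choice of $m$,
\begin{equation}\label{largest}
\text{the terms of $\textstyle\sum_i\kappa(x_i,y)$ other than the largest sum to at most $\iota$.}
\end{equation}

Put $\sigma_0(\mathbf x,\mathbf y)=\frac1t\sum_{i,j}\kappa(x_i,y_j)$ if both tuples are good, and $\sigma_0(\mathbf x,\mathbf y)=0$ otherwise. This matrix is positive semidefinite and non-negative, with diagonal at most $1+\iota$.

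Let $\mathbf x,\mathbf y,\mathbf z$ be good. Let $x_{i(j)}$ and $z_{l(j)}$ be the entries having the largest $\kappa$ with $y_j$. By~\eqref{largest},
\[
\sigma_0(\mathbf x,\mathbf y)+\sigma_0(\mathbf y,\mathbf z)-1
\le2\iota+\frac1t\sum_j\big(\kappa(x_{i(j)},y_j)+\kappa(y_j,z_{l(j)})-1\big).
\]
The $j$th summand is at most $\kappa(x_{i(j)},z_{l(j)})$. If it exceeds $\iota$, then $\kappa(x_{i(j)},y_j)>\iota$. By~\eqref{largest} applied to $\mathbf y$, the indices $i(j)$ of such summands are distinct. So the right side is at most $\sigma_0(\mathbf x,\mathbf z)+3\iota$.

For distinct nodes of $G$, let $\sigma$ be $1-3\iota$ times the value of $\sigma_0$ on their tuples. Put $1$ on the diagonal. This is a vector solution. It satisfies the triangle inequalities, by the preceding estimate for good tuples and trivially if some tuple is bad.

By Jensen's inequality, the mean of $\kappa$ over one step of $LTL$ is at least $\rho(1-\theta)^{2m}$. Hence
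\[
\loc(\sigma)\ge\rho-O(\iota)-o(1),\qquad \glob(\sigma)\le t\,2^{-h}+1/n .
\]
This proves (a).

\medskip\noindent{\bf Step III: fourth moments of polynomials.}
Consider $t$ independent families of orthonormal mean-zero variables. Suppose that every linear combination within one family has $L_4$-norm at most $K$ times its $L_2$-norm. Let $Q$ have degree at most $R$, with at most one variable from each family in each monomial. Then
\begin{equation}\label{bonami}
\|Q\|_4\le(2K)^R\|Q\|_2 .
\end{equation}
This is the usual Bonami induction~\cite{MOO}. Write $Q=Q_0+Q_1$, where $Q_1=\sum_v\xi_vQ_v$ collects the monomials that use the last family. Since $\E Q_0^3Q_1=0$ and $4Q_0Q_1^3\le2Q_0^2Q_1^2+2Q_1^4$, we have
\[
\|Q\|_4^2\le\|Q_0\|_4^2+4\|Q_1\|_4^2\le\|Q_0\|_4^2+4K^2\sum_v\|Q_v\|_4^2 .
\]
Induction on $t$ gives~\eqref{bonami}.

Let $\Pi_R$ project onto the characters $\prod_j\chi_{v_j}(x_j)$ of $H^t$ with $\sum_j|v_j|\le Rh$. Such a character has at most $R$ non-trivial factors, because non-zero codewords have weight at least $h$. By Theorem~\ref{code}, inequality~\eqref{bonami} applies to the range of $\Pi_R$ for $R\in\{R_1,R_2\}$, with $K=K(R)$. It still applies if some families are replaced by independent standard Gaussians. On the orthogonal complement of this range, $L^{\otimes t}$ has norm at most $e^{-R\theta/8}$.

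\medskip\noindent{\bf Step IV: comparison with Gaussian space.}
We follow the invariance argument of~\cite{MOO}. Let $\Sigma$ be the probability simplex in dimension at most $q$, and let $f:H^t\to\Sigma$. Put $\phi=\Sym\,L^{\otimes t}f$. This function is symmetric and takes values in $\Sigma$, and
\[
\langle f_i,Pf_j\rangle=\langle\phi_i,T^{\otimes t}\phi_j\rangle .
\]
The vector-valued polynomial $Q=\Pi_{R_2}\phi$ satisfies $\|Q\|_2\le1$, $\|\phi-Q\|_2\le\eta$ and $\E Q=\E f$. By symmetry, the monomials that use any one entry of the tuple have total squared norm at most $R_2/t$.

Let $\psi(z)=\mathrm{dist}(z,\Sigma)^2$, whose gradient is $2$-Lipschitz. Convolution with a narrow Gaussian gives a function $\widetilde\psi$ with $|\widetilde\psi-\psi|\le\eta^2$ and with third derivatives bounded in terms of $q$ and $\eta$.

Replace the $t$ families of characters by Gaussians, one family at a time. At each replacement the Taylor terms of order at most two have the same expectation. By~\eqref{bonami}, the remainder is at most a constant times $t^{-3/2}$, and this constant is independent of $t$ and $h$. So for large $t$ the resulting Gaussian polynomial $\widetilde Q$ satisfies
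\[
\E\psi(\widetilde Q)\le\E\psi(Q)+3\eta^2\le4\eta^2 .
\]

Let $g$ be the pointwise projection of $\widetilde Q$ onto $\Sigma$. Then $\|g-\widetilde Q\|_2\le2\eta$. Both $T^{\otimes t}$ and $U_\rho$ multiply a monomial of degree $l$ by $\rho^l$. Consequently
\begin{equation}\label{inv}
|\E f_i-\E g_i|\le2\eta,\qquad
\big|\langle f_i,Pf_j\rangle-\langle g_i,U_\rho g_j\rangle\big|\le6\eta .
\end{equation}

Given communities $S_i$ of $G$, let $f_i(\mathbf x)$ be the fraction of the nodes over $\mathbf x$ that lie in $S_i$. By~\eqref{close} and~\eqref{inv},
\[
e(S_i,S_j)=\langle g_i,U_\rho g_j\rangle+O(\iota).
\]
Every $\Sigma$-valued function is a weak limit of indicator vectors of Gaussian partitions, and $U_\rho$ is compact. This proves (c).

\medskip\noindent{\bf Step V: sets of every size.}
Let $S$ have measure $\mu$, and let $f:H^t\to[0,1]$ be its fraction over each tuple. By~\eqref{close}, $e(S,S)\le\langle f,Pf\rangle+3\iota\mu$.

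Suppose that $\mu\ge\delta$. Apply~\eqref{inv} to $(f,1-f)$. By Theorem~\ref{borell}, and since $\Gamma_\rho$ is $2$-Lipschitz,
\[
\langle f,Pf\rangle\le\Gamma_\rho(\mu)+10\eta\le\Gamma_\rho(\mu)+10\iota\mu .
\]

Suppose instead that $\mu<\delta$. By H\"older's inequality and~\eqref{bonami},
\[
\|\Pi_{R_1}f\|_2^2\le\|f\|_{4/3}\|\Pi_{R_1}f\|_4\le K_1\mu^{3/4}\|\Pi_{R_1}f\|_2 .
\]
Therefore
\[
\langle f,Pf\rangle\le\|L^{\otimes t}f\|_2^2\le K_1^2\mu^{3/2}+\iota^2\mu\le2\iota\mu .
\]
This proves (b). \qed

\subsection*{Proof of Theorem~\ref{round} and of Theorem~\ref{main}(d)}

\noindent{\bf Rounding.}
We extend the convexity analysis of~\cite{KMM} from hyperplanes to arbitrary Gaussian partitions. For such a partition, the Hermite expansion gives
\[
F(x):=\sum_ie_x(A_i,A_i)=\sum_{j\ge0}w_jx^j,\qquad w_j\ge0,\quad\sum_jw_j=1 .
\]
So $F$ is convex on $[0,1]$, and $F(x)\le F(0)+x$ there. The function $\Lambda(x)=\sup(F(x)-F(0))$ is non-decreasing, convex and lower semicontinuous on $[0,1]$. Hence it is continuous.

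Write $\sigma$ as the Gram matrix of unit vectors $\mathbf v_u$. Take a matrix $Z$ of independent standard Gaussians, and put $u$ in community $i$ when $Z\mathbf v_u\in A_i$. Two nodes $u,w$ end up together with probability $F(\sigma(u,w))$. So the expected modularity is at least
\[
F(\loc(\sigma))-F(0)-\glob(\sigma).
\]

By compactness, a fixed finite list of partitions attains $\Lambda$ to within $\gamma/2$ at every point of $[0,1]$. Their cells may be taken to be finite unions of rational boxes, possibly unbounded. The algorithm tries each partition on the list, and the remaining $\gamma/2$ absorbs numerical error.

Since $\Lambda(\loc)-\glob\ge\loc-\glob-\alpha^\star$, we obtain the approximation guarantee. We also obtain $\sdp(G)-\opt(G)\le\alpha^\star$ for every $G$.

\medskip\noindent{\bf Modularity of the graphs of Theorem~\ref{main}.}
Construct them with $q'\ge\max\{q,4/\gamma\}$ parts and with a much smaller accuracy $\gamma'$. Merging communities at random into $q'$ groups multiplies the expected modularity by $1-1/q'$. So (c) gives
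\[
\opt(G)\le\Lambda(\rho)+3q'\gamma'+1/q' .
\]
By (a) and the rounding, $\opt(G)\ge\Lambda(\rho-\gamma')-n^{-\beta}$. Continuity of $\Lambda$ now gives (d).

Parts (a) and (d) show that the integrality gap is at least $\rho-\Lambda(\rho)$ for every $\rho\in(0,1)$, even with the triangle inequalities. So the gap equals $\alpha^\star$.

\medskip\noindent{\bf Numerical bounds.}
The partition of $\R^j$ into orthants gives $\Lambda(x)\ge(1-\arccos(x)/\pi)^j-2^{-j}$. Then~\cite[Lemma~4]{KMM} gives $\alpha^\star<0.42084$.

For the lower bound we show $\Lambda(0.8)\le0.465$. By Theorem~\ref{borell}, it suffices to prove that
\[
\Psi(\mu):=\Gamma_{0.8}(\mu)-\mu^2-0.465\mu\le0\qquad(0\le\mu\le1).
\]
Write $\mu=\mathsf N(z)$, where $\mathsf N$ is the standard normal upper tail. The standard formulas~\cite{Owen} give
\[
\Gamma_{0.8}(\mu)=\mu-\frac1\pi\int_0^{1/3}\frac{e^{-z^2(1+x^2)/2}}{1+x^2}\,dx,
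\qquad \Psi'(\mu)=u(z)-0.465,
\]
where $u(z)=2(\mathsf N(z/3)-\mathsf N(z))$.

The function $u$ is non-positive for $z\le0$. It increases on $(0,z^*)$, where $z^*=\frac32\sqrt{\ln3}>1.5$, and then decreases to $0$. Also $0.459<u(1.2)<0.465<u(1.3)$. Since $\Psi(0)=0$, it remains to check the unique interior local maximum of $\Psi$, which has $z\in(1.2,1.3)$.

At $z=1.2$ we have $\mu=0.11507$ to five decimal places. The term subtracted in $\Gamma_{0.8}$ is at least
\[
\frac{e^{-0.72}}\pi\int_0^{1/3}e^{-1.72x^2}\,dx>0.04853 .
\]
So $\Psi<-0.0002$ at this point. The local maximum is larger by at most
\[
0.006\,\big(\mathsf N(1.2)-\mathsf N(1.3)\big)<0.00012,
\]
so it is negative. Hence $\alpha^\star\ge0.8-0.465=0.335$. \qed

\section*{Further Research}

Three questions remain open. First, can the exponent in Theorem~\ref{main} be raised to $\beta=\Omega(1-\rho)$ for a fixed small $\gamma$? This would match~\cite{ABS}. Second, does the Small-Set Expansion Hypothesis make it hard to beat the additive error $\alpha^\star$ in polynomial time? Third, which Gaussian partitions attain $\Lambda$? An answer to the last question would determine $\alpha^\star$ numerically.

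\end{document}
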